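\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\dtv}{d_{TV}}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\begin{document}

\begin{center}
{\large\sc A short proof of absolute regularity\\ for nonstationary multivariate count processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
{\bf Abstract}
\end{center}
We study multivariate Poisson-INGARCH(1,1) and GINAR(1) processes driven by independent covariates which may have an arbitrarily strong trend. Debaly, Neumann and Truquet showed by a stepwise coupling that such processes are absolutely regular ($\beta$-mixing) at an exponential rate. We give a short and elementary proof which treats both models at once. It combines the branching property with a bound for the distance between two convolution powers, and it requires neither a maximal coupling nor a contraction estimate. The proof also gives a stronger result: the only condition needed on the coefficient matrices is the one known from the stationary case.

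\bigskip

\noindent
{\sl 2020 Mathematics Subject Classification:} Primary 60G07; secondary 60J80, 62M10.\\
{\sl Keywords and Phrases:} absolute regularity, branching property, GINAR, INGARCH, trend.\\
{\sl Short title:} Absolute regularity of count processes.

\section{Introduction}
\label{S1}

Two families of autoregressive models dominate the literature on time series of counts. INAR processes, see \citet{AA87}, are built on binomial thinning. In INGARCH processes, see \citet{FLO06} and \citet{FRT09}, the counts are conditionally Poisson with an intensity that depends on the past. Multivariate versions were studied by \citet{Lat97} and \citet{FSTD20}, and stationarity conditions in terms of a spectral radius can be found in \citet{DT19}.

Absolute regularity of stationary Poisson autoregressions goes back to \citet{Neu11}. \citet{DLN22} admitted covariates with an explosive trend. Their Corollary~3.2 gives an unspecified exponential rate for univariate linear models whose two coefficients sum to less than one. Log-linear models with strong trends are treated in \citet{LN25}. The multivariate case is due to \citet{DNT23}, referred to below as DNT. Their main results, Theorems~2.1 and~2.3, establish exponential $\beta$-mixing of the INGARCH process if $\rho(\sqrt A+2\sqrt B)<1$ and of the GINAR process if $\rho(2\sqrt B)<1$. Here $A$ and $B$ are the coefficient matrices, roots are taken entrywise, and $\rho$ is the spectral radius. The proofs follow two versions of the process step by step. They use a drift inequality, an order-preserving maximal coupling, contraction estimates for square roots of Poisson and binomial variables, a total variation bound for Poisson laws and, in the GINAR case, the Berry--Esseen theorem. We know of no other proof of these results.

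We show that these tools can be dispensed with. By the branching property, each unit of the present state makes an independent contribution to the distant future, and this contribution is zero with high probability. The law of the \emph{entire} distant future therefore depends on the state through convolution powers of distributions with a large atom at zero. Two such powers are compared by one application of the Cauchy--Schwarz inequality. A telescoping sum then leaves only the fluctuation of a single transition to be estimated. The argument is the same for both models. It works under the conditions $\rho(A+B)<1$ and $\rho(B)<1$, which DNT reached only in two complementary results for covariates with bounded means. Those two results are not our subject.

The ingredients have a history. The square root scale and the moment conditions are taken from \citet{DLN22} and DNT, and the estimates in our Lemma~\ref{Lstep} occur within the proofs of Lemmas~4.1 and~4.3 of DNT. Branching structures were used to prove mixing by \citet{Bra15} for stationary Poisson INAR(1) processes and by \citet{CL22} for Hawkes processes with bounded immigration. For continuous-state branching processes, \citet{LM15} bounded total variation by a survival probability. This gives a bound linear in the difference of the initial states, which is too weak under a trend. Our Lemma~\ref{Lconv} is a variant of a standard estimate for consecutive steps of a lazy Markov chain; compare \citet[Chapter~5]{LP17}. The telescoping sum is the usual decomposition of a martingale into its increments. Our contribution is the combination of these ideas, and we prove every lemma that we use.

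Section~\ref{S2} contains the models, the telescoping bound and the theorems. The proofs follow in Section~\ref{S3}, and the lemma on convolution powers is proved in Section~\ref{S4}.

\section{Main results}
\label{S2}

\subsection{The two models}

In both models the count process $(X_t)_{t\in\N_0}$ takes its values in $\N_0^d$.

\medskip
\noindent
{\bf 1) Multivariate Poisson-INGARCH(1,1).}
Let $A$ and $B$ be non-negative $(d\times d)$-matrices, and let $\lambda_0,Z_0,Z_1,\ldots$ take values in $[0,\infty)^d$. For $t\in\N_0$,
\begin{equation}
\label{ingarch}
X_t\mid\F_{t-1}\sim\Poi(\lambda_t),\qquad \lambda_{t+1}=A\lambda_t+BX_t+Z_t .
\end{equation}
Here $\F_{-1}=\sigma(\lambda_0)$ and $\F_t=\sigma(\lambda_0,X_0,Z_0,\ldots,X_t,Z_t)$. The covariate $Z_t$ is independent of $\F_{t-1}\vee\sigma(X_t)$, and $\Poi(\lambda)$ is the product of the Poisson laws whose means are the components of $\lambda$.

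\medskip
\noindent
{\bf 2) Multivariate GINAR(1).}
Let $B$ have entries in $[0,1]$. For $t\in\N$,
\begin{equation}
\label{ginar}
X_t=B\circ X_{t-1}+Z_t,\qquad (B\circ X_{t-1})_i=\sum_{j=1}^d\sum_{l=1}^{X_{t-1,j}}Y_{t,l}^{i,j}.
\end{equation}
The $\N_0^d$-valued vectors $X_0,Z_1,Z_2,\ldots$ and the variables $Y_{t,l}^{i,j}\sim\Bin(1,B_{ij})$ are mutually independent.

\medskip
To treat the models together, we define a state $S_t$, a filtration $(\G_t)_{t\in\N_0}$ and a mean matrix $C$ by
\[
\begin{array}{llll}
\text{INGARCH:}\quad & S_t=\lambda_t,\quad & \G_t=\F_{t-1}, & C=A+B,\\[2pt]
\text{GINAR:} & S_t=X_t, & \G_t=\sigma(X_0,\ldots,X_t),\quad & C=B.
\end{array}
\]
We let $\G_{-1}$ be the trivial $\sigma$-algebra.

\subsection{A telescoping method for proving absolute regularity}

Write $\dtv(\mu,\nu)=\sup_D|\mu(D)-\nu(D)|$ for the total variation distance. Fix $k\in\N_0$ and $n\in\N$, put $m=k+n$, and call $V=(X_m,X_{m+1},\ldots)$ the future. The mixing coefficients are
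\[
\beta^X(k,n)=E\,\dtv\big(P^{V\mid X_0,\ldots,X_k},P^V\big),\qquad
\beta^X(n)=\sup_{k\in\N_0}\beta^X(k,n),
\]
and the process is absolutely regular if $\beta^X(n)\to0$. The supremum in $\dtv$ may be restricted to a countable generating algebra, so there is no difficulty with measurability.

For $0\le s\le m$, let $Q_{s,x}$ be the law of $V$ when the recursion is started at time $s$ from the state $S_s=x$. Let $M_s=P^{V\mid\G_s}$, so that $M_{-1}=P^V$. The model equations and the tower property give
\[
M_s=Q_{s,S_s},\qquad M_{s-1}=\int Q_{s,y}\,P(S_s\in dy\mid\G_{s-1}).
\]
Choose $S_s'$ such that $S_s$ and $S_s'$ are conditionally independent and identically distributed given $\G_{s-1}$. The variables $X_0,\ldots,X_k$ are $\G_{k+1}$-measurable. Hence, by convexity of $\dtv$ and the triangle inequality,
\begin{equation}
\label{tele}
\begin{split}
\beta^X(k,n)\le E\,\dtv(M_{k+1},M_{-1})
&\le\sum_{s=0}^{k+1}E\,\dtv(M_s,M_{s-1})\\
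&\le\sum_{s=0}^{k+1}E\,\dtv\big(Q_{s,S_s},Q_{s,S_s'}\big).
\end{split}
\end{equation}
The advantage of \eqref{tele} is that $S_s$ and $S_s'$ share their past and differ only through one transition.

\subsection{Absolute regularity of the count processes}

Square roots and integer parts are taken entrywise. We write $\|x\|_1=\sum_i|x_i|$ for vectors and $\|C\|_1=\max_j\sum_i|C_{ij}|$ for matrices, and we use Gelfand's formula $\rho(C)=\lim_{l\to\infty}\|C^l\|_1^{1/l}$.

\subsubsection{The INGARCH(1,1) process}

For the first model our assumption reads as follows.
\begin{itemize}
\item[{\bf (A1)}]
\begin{itemize}
\item[(i)] $\rho(A+B)<1$,
\item[(ii)] $E\|\sqrt{\lambda_0}\|_1<\infty$,
\item[(iii)] $\sup_t E\|\sqrt{Z_t}-E\sqrt{Z_t}\|_1<\infty$.
\end{itemize}
\end{itemize}

\begin{rem}
Conditions (ii) and (iii) are those of DNT. As in the proof of their Lemma~4.1, both \eqref{ingarch} and (iii) include the time $t=0$. Condition (iii) does not limit the size of the trend. Indeed, a non-negative variable $Z$ with $0<EZ<\infty$ satisfies
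\[
E|\sqrt Z-E\sqrt Z|\le2E|\sqrt Z-\sqrt{EZ}|\le2\sqrt{\var(Z)/EZ}.
\]
Thus deterministic, Poisson and binomial covariates are admitted whatever their means, as DNT observe.
\end{rem}

\begin{thm}
\label{T1}
Under \eqref{ingarch} and {\rm (A1)}, the process $(X_t)_{t\in\N_0}$ is absolutely regular, with
\[
\beta^X(n)=O(\kappa^n)\qquad\text{for every }\kappa>\sqrt{\rho(A+B)}.
\]
\end{thm}

\begin{rem}
\label{Rcompare}
Theorem~2.1 of DNT assumes $\rho(L)<1$ for $L=\sqrt A+2\sqrt B$ in place of (i), and asserts $\beta^X(n)=O(\kappa^n)$ for $\kappa>\rho(L)$. It is contained in Theorem~\ref{T1} because
\[
\sqrt{\rho(C)}\le\rho(L),
\]
an inequality also noted in their Remark~4. To see it, observe that $C_{ij}\le L_{ij}^2$. A column sum of a matrix power is a sum of products of entries, and a sum of squares of non-negative numbers is at most the square of their sum. Hence $\|C^l\|_1\le\|L^l\|_1^2$ for all $l$, and Gelfand's formula applies.
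\end{rem}

\subsubsection{The GINAR(1) process}

The corresponding assumption for the second model is
\begin{itemize}
\item[{\bf (A2)}]
\begin{itemize}
\item[(i)] $\rho(B)<1$,
\item[(ii)] $E\|\sqrt{X_0}\|_1<\infty$,
\item[(iii)] $\sup_t E\|\sqrt{Z_t}-E\sqrt{Z_t}\|_1<\infty$.
\end{itemize}
\end{itemize}

\begin{thm}
\label{T2}
Under \eqref{ginar} and {\rm (A2)}, the process $(X_t)_{t\in\N_0}$ is absolutely regular, with
\[
\beta^X(n)=O(\kappa^n)\qquad\text{for every }\kappa>\sqrt{\rho(B)}.
\]
\end{thm}

\begin{rem}
Theorem~2.3 of DNT assumes $\rho(\sqrt B)<1/2$ in place of (i) and allows any $\kappa>2\rho(\sqrt B)$. It follows from Theorem~\ref{T2} by Remark~\ref{Rcompare} with $L=2\sqrt B$. For $d=1$, the admissible range grows from $B<1/4$ to $B<1$.
\end{rem}

\begin{rem}
The threshold $\sqrt{\rho(B)}$ cannot be lowered in general. Let $d=1$, $B=b\in(0,1)$ and $X_0=0$. Let $Z_t\sim\Poi(j)$ if $t=2^j$ with $j\in\N$, and $Z_t=0$ otherwise. For $k=2^j>n$, the count $X_k$ is Poisson with some mean $\nu\ge j$. Moreover, $X_{k+n}$ and $X_k-X_{k+n}$ are independent Poisson variables with means $b^n\nu$ and $(1-b^n)\nu$. As $j\to\infty$, the standardized pair $(X_k,X_{k+n})$ is therefore asymptotically normal with correlation $b^{n/2}$. The limit law gives mass $1/4+\arcsin(b^{n/2})/(2\pi)$ to the positive quadrant, while the product of its marginals gives mass $1/4$. Hence $\beta^X(n)\ge b^{n/2}/(2\pi)$ for all $n$.
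\end{rem}

\section{Proofs of the main results}
\label{S3}

Throughout this section, either \eqref{ingarch} and (A1) or \eqref{ginar} and (A2) hold. Two lemmas bound the terms of \eqref{tele}. The first says that a single transition has bounded fluctuations on the square root scale.

\begin{lem}
\label{Lstep}
We have $K:=\sup_{s\in\N_0}E\big\|\sqrt{S_s}-\sqrt{S_s'}\big\|_1<\infty$.
\end{lem}

\begin{proof}
The term with $s=0$ is finite by (ii). Fix $s\ge1$ and $i$, and write $S_{s,i}=W+Z$. Here $Z$ is the $i$th component of the covariate, and $W$ is $(A\lambda_{s-1}+BX_{s-1})_i$ or $(B\circ X_{s-1})_i$. Given $\G_{s-1}$, the variable $W$ has mean $w=(CS_{s-1})_i$ and variance
\[
\sum_jB_{ij}^2S_{s-1,j}\qquad\text{or}\qquad\sum_jB_{ij}(1-B_{ij})S_{s-1,j},
\]
respectively. Both are at most $vw$, where $v=1+\max_{i,j}B_{ij}$. If $w>0$, then $|\sqrt W-\sqrt w|\le|W-w|/\sqrt w$, and if $w=0$, then $W=0$ almost surely. Hence $E|\sqrt W-\sqrt w|\le\sqrt v$. With $z=(E\sqrt Z)^2$ we get
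\[
E\big|\sqrt{W+Z}-\sqrt{w+z}\big|
\le E|\sqrt W-\sqrt w|+E|\sqrt Z-\sqrt z|
\le\sqrt v+E|\sqrt Z-E\sqrt Z|.
\]
Since $w+z$ is $\G_{s-1}$-measurable, the same bound holds with $S_{s,i}'$ in place of $W+Z$. The triangle inequality and (iii) finish the proof.
\end{proof}

The second lemma says that the future forgets the state on the same scale. Put
\[
p_r=\sum_{l\ge r}\|C^l\|_1 .
\]

\begin{lem}
\label{Lforget}
For $0\le s\le m$ and all states $x,y$,
\[
\dtv(Q_{s,x},Q_{s,y})\le\sqrt{2p_{m-s}}\,\big(2d+\|\sqrt x-\sqrt y\|_1\big).
\]
\end{lem}

\begin{proof}
Write $Q_x=Q_{s,x}$ and $p=p_{m-s}$. We may assume $p\le1/2$, as the right-hand side exceeds one otherwise. Define $R_x$ like $Q_x$, but with all covariates set to zero.

Run two independent processes from time $s$ on, one from $x$ with the covariates and one from $y$ without them. Given their joint past, the sum of their next counts is again of the form required by the model. Indeed, the intensities of independent Poisson variables add, and so do the numbers of trials of independent binomial variables with a common success probability. Since the recursion for $\lambda_t$ is linear, the sum of the two processes obeys the model equations with initial state $x+y$. This is the branching property
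\begin{equation}
\label{branch}
Q_{x+y}=Q_x*R_y,
\end{equation}
where $*$ is convolution with respect to termwise addition of sequences.

The process without covariates has means $EX_t=ES_t=C^{t-s}y$. Its counts are non-negative integers, so
\begin{equation}
\label{extinct}
1-R_y(\{0\})\le\sum_{t\ge m}\|C^{t-s}y\|_1\le p\,\|y\|_1,
\end{equation}
where $0$ is the zero sequence.

Suppose first that $x,y\in\N_0^d$, and let $e_1,\ldots,e_d$ be the unit vectors. By \eqref{branch},
\[
Q_x=Q_0*R_{e_1}^{*x_1}*\cdots*R_{e_d}^{*x_d},
\]
and by \eqref{extinct}, $R_{e_j}(\{0\})\ge1-p\ge1/2$. Convolution with a common law does not increase $\dtv$. Exchanging the factors one at a time and applying Lemma~\ref{Lconv}, we obtain
\begin{equation}
\label{integer}
\dtv(Q_x,Q_y)\le\sum_{j=1}^d\dtv\big(R_{e_j}^{*x_j},R_{e_j}^{*y_j}\big)\le\sqrt{2p}\;\|\sqrt x-\sqrt y\|_1 .
\end{equation}

General states are rounded down. We have $Q_x=Q_{\lfloor x\rfloor}*R_{x-\lfloor x\rfloor}$, so \eqref{extinct} gives $\dtv(Q_x,Q_{\lfloor x\rfloor})\le pd$, and likewise for $y$. Rounding lowers each of $\sqrt{x_j}$ and $\sqrt{y_j}$ by an amount in $[0,1]$. Thus \eqref{integer}, applied to $\lfloor x\rfloor$ and $\lfloor y\rfloor$, yields
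\[
\dtv(Q_x,Q_y)\le2pd+\sqrt{2p}\,\big(d+\|\sqrt x-\sqrt y\|_1\big).
\]
The claim follows since $2p\le\sqrt{2p}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{T1} and~\ref{T2}]
It suffices to consider $\kappa\in(\sqrt{\rho(C)},1)$. Gelfand's formula gives $\|C^l\|_1=O(\kappa^{2l})$, and hence $\sqrt{p_r}=O(\kappa^r)$. In \eqref{tele} we have $m-s\ge n-1$. By Lemmas~\ref{Lstep} and~\ref{Lforget},
\[
\beta^X(k,n)\le(2d+K)\sum_{r\ge n-1}\sqrt{2p_r}=O(\kappa^n),
\]
and this bound does not depend on $k$.
\end{proof}

\section{An auxiliary result}
\label{S4}

It remains to prove the inequality for convolution powers that was used in \eqref{integer}.

\begin{lem}
\label{Lconv}
Let $\mu$ be a law on the space of $\N_0^d$-valued sequences with $q=\mu(\{0\})>0$. Then, for all $N,N'\in\N_0$,
\[
\dtv\big(\mu^{*N},\mu^{*N'}\big)\le\sqrt{\frac{1-q}{q}}\;\big|\sqrt N-\sqrt{N'}\big|.
\]
\end{lem}

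\begin{proof}
By the triangle inequality it is enough to treat $N\ge1$ and $N'=N-1$. Let $\xi_1,\xi_2,\ldots$ be independent with law $\mu$, and let $T_N=\xi_1+\cdots+\xi_N$, with $T_0=0$. The proportion $H$ of zeros among $\xi_1,\ldots,\xi_N$ has mean $q$ and variance $q(1-q)/N$. For every measurable set $D$ and every $l\le N$,
\[
P(T_N\in D,\ \xi_l=0)=q\,P(T_{N-1}\in D).
\]
Averaging over $l$ gives $E[\mathbf 1_D(T_N)H]=q\,P(T_{N-1}\in D)$. An indicator has variance at most $1/4$, so the Cauchy--Schwarz inequality yields
\[
q\,\big|P(T_{N-1}\in D)-P(T_N\in D)\big|
=\big|\cov\big(\mathbf 1_D(T_N),H\big)\big|
\le\frac{\sqrt{q(1-q)}}{2\sqrt N}.
\]
Finally, $1/(2\sqrt N)\le\sqrt N-\sqrt{N-1}$.
\end{proof}

\end{document}
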